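\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathsf{W}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Br}{\mathsf{B}}
\DeclareMathOperator{\tow}{tow}
\begin{document}

\title{Tower-Type Bounds in Converse Contraction Theory for Incrementally Stable Systems with Polynomial Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the converse contraction theorem of Wu and Duan survives when the $\mathcal{KL}$ gain is not assumed to be differentiable. Consider a uniformly globally incrementally asymptotically stable system on $\R^d$ whose vector field has bounded derivatives of orders $1,\dots,r$, where $r\ge2$, and whose trajectories approach each other at a polynomial rate. We show that its complete lift grows at most like $\exp(Ct\,r^{-\log^*t})$, where $\log^*$ is the iterated logarithm. For each small $\eps>0$ the system has a Finsler--Lyapunov function that grows at rate at most $\eps$, and whose distortion is at most a tower of twos of height $\log_r(1/\eps)+O(1)$. Our main result is that both bounds are attained, up to the constants $C$ and $O(1)$, by a time-varying system on $\R^2$ and by a time-invariant system on $\R^3$. In these examples trajectories approach each other faster than $t^{-p}$ for every $p<1/2$.
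\end{abstract}

\section{Introduction and Motivation}

An incrementally stable system is one whose trajectories forget their initial conditions. This property has two Lyapunov theories. The first works with functions of two states and was developed by D.~Angeli \cite{angeli}. The second, contraction analysis \cite{ls}, works with one state and one tangent vector. F.~Forni and R.~Sepulchre \cite{fs} organized it around the Finsler--Lyapunov function (FLF), which is comparable to a power of the length of the tangent vector and does not increase along the linearized flow. That flow is generated by the complete lift of the system.

Under bounds on the derivatives of the vector field, exponential incremental stability implies that a FLF exists \cite{ajp,wd}. D.~Wu and G.~Duan \cite{wd} also treated the asymptotic case, by differentiating the $\mathcal{KL}$ estimate at zero distance. The corrected version of their theorem requires the gain to be differentiable there, uniformly in time. They point out that this is a strong hypothesis, and they leave open whether a smooth system always has a smooth gain.

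Their conclusion forces the linearized flow to be bounded. This can fail even at an asymptotically stable equilibrium, as the classical example of a Jordan block with cubic damping shows; see \cite[Section~1.3]{gtz}. A converse theorem without their hypothesis must therefore allow some growth. We allow an arbitrarily small exponential rate $\eps$, and call the resulting functions $\eps$-FLFs. Three questions arise.

\begin{itemize}
\item[\textbf{Q1}] Does incremental asymptotic stability give an $\eps$-FLF for every $\eps>0$?
\item[\textbf{Q2}] If trajectories converge at a polynomial rate, how fast can the complete lift grow, and how far from the Euclidean norm must an $\eps$-FLF be?
\item[\textbf{Q3}] How do the answers depend on the dimension and on the regularity of the system and of its gain?
\end{itemize}

Our results, all for systems on Euclidean space, are as follows.
\begin{itemize}
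\item The answer to Q1 is yes if the first two derivatives of the vector field are bounded, and no if only the first is. With $r\ge2$ bounded derivatives and polynomial decay, the lift grows at most like $\exp(Ct\,r^{-\log^*t})$. A distortion equal to a tower of height $\log_r(1/\eps)+O(1)$ then suffices (Theorem~\ref{thm:upper}).
\item These bounds are sharp for every $r\ge2$ and every decay order $p<1/2$ (Theorem~\ref{thm:lower}). Thus the worst-case height of the tower is known up to an additive constant: dividing $\eps$ by $r$ costs one more exponential. This is the main result.
\item If every derivative is bounded and the decay is polynomial, the height is $o(\log(1/\eps))$, and no better bound holds. The tower collapses to at most two exponentials for scalar systems, for H\"older gains and for uniformly analytic vector fields (Section~\ref{sec:reg}). In particular, our examples have no H\"older gain, and hence no smooth one.
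\end{itemize}
The closest earlier results, from smooth dynamics and from the theory of linearized instability, are discussed in Remarks~\ref{rem:upper} and~\ref{rem:lower}.

\begin{notation}
$|\cdot|$: Euclidean norm; $\|\cdot\|$: operator norm; $D$: derivative with respect to the state; $\phi(t;t_0,x)$: the solution that equals $x$ at time $t_0$; $\log$: natural logarithm; $\tow(j)$: the tower of twos, given by $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$; $\log^*T$: the least integer $j\ge0$ with $\tow(j)\ge T$.
\end{notation}

\section{Preliminaries}

We study the system
\begin{equation}\label{sys}
\dot x=f(x,t),\qquad x\in\R^d,\ t\ge0,
\end{equation}
together with its complete lift $\tilde f$, which reads
\begin{equation}\label{lift}
\dot x=f(x,t),\qquad \dot v=Df(x,t)v .
\end{equation}
For an integer $r\ge1$, we write $f\in\mathcal C^r_b$ if $f,Df,\dots,D^rf$ are continuous in $(x,t)$ and there is $L\ge1$ with $\|D^kf\|\le L$ for $1\le k\le r$. The class $\mathcal C^\infty_b$ is the intersection of these classes. The growth of the lift is measured by
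\[
\Gamma(T)=\sup_{t_0\ge0,\ x\in\R^d}\|D\phi(t_0+T;t_0,x)\| .
\]
For $f\in\mathcal C^1_b$ we have $\Gamma(T)\le e^{LT}$ and $\Gamma(T+T')\le\Gamma(T)\Gamma(T')$.

\begin{definition}
The system \eqref{sys} is \emph{uniformly globally incrementally asymptotically stable} (UGIAS) if there is a class $\mathcal{KL}$ function $\beta$, called a \emph{gain}, such that
\begin{equation}\label{ugias}
|\phi(t_0+T;t_0,x_1)-\phi(t_0+T;t_0,x_2)|\le\beta(|x_1-x_2|,T)
\end{equation}
for all $x_1,x_2$ and all $t_0,T\ge0$. It has \emph{decay of order} $p>0$ if some gain satisfies $\beta(1,T)\le B(1+T)^{-p}$ for a constant $B$.
\end{definition}

\begin{definition}\label{def:flf}
An \emph{$\eps$-FLF} is a function $V(t,x,v)$ such that, for some $q\ge1$ and $c_1,c_2>0$,
\[
c_1|v|^q\le V(t,x,v)\le c_2|v|^q,\qquad \mathcal L_{\tilde f}V\le q\eps V .
\]
The last inequality means that $e^{-q\eps t}V$ is nonincreasing along solutions of \eqref{lift}; no regularity of $V$ is required. The \emph{distortion} of $V$ is $(c_2/c_1)^{1/q}$. We denote by $\Delta(\eps)$ the infimum of the distortions of all $\eps$-FLFs, with $\Delta(\eps)=\infty$ if there is none.
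\end{definition}

The usual differential conditions for incremental stability and for incremental exponential stability correspond to $\eps=0$ and $\eps<0$. Directly from the definition,
\begin{equation}\label{GD}
\Delta(\eps)\ge\Gamma(T)e^{-\eps T}\qquad\text{for all }T\ge0 .
\end{equation}
Our starting point is the Euclidean case of \cite[Theorem~4]{wd}.

\begin{theorem}[Wu and Duan \cite{wd}]\label{thm:wd}
Let $f$ be $\mathcal C^2$ and globally Lipschitz. Suppose that \eqref{sys} is UGIAS with a gain for which $\beta(h,T)/h$ converges as $h\to0+$, uniformly in $T\ge0$. Then there are a continuous function $V$ and class $\mathcal K_\infty$ functions $\alpha_i$ with $\alpha_1(|v|)\le V\le\alpha_2(|v|)$ and $\mathcal L_{\tilde f}V\le-\alpha_3(V)$.
\end{theorem}

The conclusion implies $\Gamma\le\alpha_1^{-1}(\alpha_2(1))$. We shall use the next lemma to verify that our examples are UGIAS.

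\begin{lemma}\label{lem:gain}
Let $f\in\mathcal C^1_b$ and $p>0$. If the left side of \eqref{ugias} is at most $B(1+T)^{-p}$ whenever $|x_1-x_2|\le1$, then \eqref{sys} is UGIAS with decay of order $p$.
\end{lemma}

\begin{proof}
Let $s=|x_1-x_2|>0$ and $\ell=\log(1+1/s)$. Subdividing the segment from $x_1$ to $x_2$ shows that the left side of \eqref{ugias} is at most $B(1+s)(1+T)^{-p}$. If $T\le\ell/(2L)$, it is also at most $se^{LT}\le(1+s)e^{-\ell/2}$. Use the second bound when it applies and the first otherwise. It follows that $\beta(s,T)=C(1+s)(1+T+\log(1+1/s))^{-p}$ is a gain for large $C$.
\end{proof}

\begin{example}\label{ex:c1}
The smooth scalar system $\dot x=-x+2e^{-t}\sin(e^tx)$ has $|Df|\le3$. By variation of constants, two solutions at initial distance at most $1$ are within $(1+4T)e^{-T}$ after time $T$. So the system is UGIAS with decay of every order. However, $Df(0,t)=1$ along the zero solution. Hence $\Gamma(T)\ge e^T$, and there is no $\eps$-FLF with $\eps<1$.
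\end{example}

\section{A Converse Theorem for Arbitrary Gains}

The second derivative in Example~\ref{ex:c1} is unbounded. In this section we show that a bound on it excludes exponential growth of the lift, and we quantify this.

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal C^r_b$ with $r\ge2$, and let \eqref{sys} be UGIAS. Then for every $\eps\in(0,1]$ there is a $\mathcal C^1$ $\eps$-FLF that is quadratic in $v$. If the system has decay of order $p>0$, there is an integer $C=C(r,L,B,p)$, independent of $d$, such that:
\begin{enumerate}
\item this $\eps$-FLF can be chosen with distortion at most $\tow(\lceil\log_r(1/\eps)\rceil+C)$;
\item $\log\Gamma(T)\le C\,T\,r^{-\log^*T}$ for all $T\ge0$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first is a discounted form of the integral construction in \cite{wd}.

\begin{lemma}\label{lem:flf}
Let $f\in\mathcal C^2_b$ and $0<\eps\le1$. If $\Gamma(T)\le Ke^{\eps T/2}$ for all $T\ge0$, then there is a quadratic $\mathcal C^1$ $\eps$-FLF with distortion at most $e^{L+1}K\eps^{-1/2}$.
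\end{lemma}

\begin{proof}
Let $T_*=1+(2/\eps)\log K$, and define the $\mathcal C^1$ function
\[
V(t,x,v)=\int_t^{t+T_*}e^{-2\eps(s-t)}|D\phi(s;t,x)v|^2\,ds .
\]
Then $V\le K^2|v|^2/\eps$. Since $|D\phi(s;t,x)v|\ge e^{-L(s-t)}|v|$, integration over $[t,t+1]$ gives $V\ge e^{-2(L+1)}|v|^2$. Along a solution of \eqref{lift},
\[
\frac{d}{dt}\big(e^{-2\eps t}V\big)=e^{-2\eps t}\big(e^{-2\eps T_*}|v(t+T_*)|^2-|v(t)|^2\big)\le0,
\]
because $K^2e^{-\eps T_*}\le1$.
\end{proof}

The second lemma shows that incremental stability divides any known growth rate by $r$. We write $\delta(T)=\beta(1,T)$.

\begin{lemma}\label{lem:boot}
Let $f\in\mathcal C^r_b$ with $r\ge2$, and let \eqref{sys} be UGIAS. There is $A\ge1$, depending only on $r$, $L$ and an upper bound for $\delta(0)$, with the following property. If $a\ge0$ and $\Gamma(T)\le Ke^{aT}$ for all $T\ge0$, then
\[
\Gamma(T)\le A\exp\Big(\frac{aT}{r}+AK\int_0^T\delta(t)\,dt\Big)\qquad\text{for all }T\ge0 .
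\]
\end{lemma}

\begin{proof}
Fix $t_0$, $x$ and a unit vector $v$, and let $\gamma_t(s)=\phi(t_0+t;t_0,x+sv)$ for $s\in[0,1]$. Put $R(t)=\delta(0)+\|\gamma_t^{(r)}\|_\infty$. The Landau--Kolmogorov inequality on an interval \cite[Chapter~2, \S5]{dl} states that
\[
\|\gamma^{(k)}\|_\infty\le C_r\big(h^{-k}\|\gamma-\gamma(0)\|_\infty+h^{r-k}\|\gamma^{(r)}\|_\infty\big),\qquad 0<h\le1,\quad 1\le k<r,
\]
for $\gamma\in\mathcal C^r([0,1])$. Composing with linear functionals extends it to vector-valued $\gamma$ with the same constant. We have $\|\gamma_t-\gamma_t(0)\|_\infty\le\delta(t)$, so the choice $h=(\delta(t)/R(t))^{1/r}$ gives
\begin{equation}\label{LK}
\|\gamma_t^{(k)}\|_\infty\le2C_r\,\delta(t)^{1-k/r}R(t)^{k/r}.
\end{equation}

Differentiating \eqref{sys} $r$ times in $s$ yields $\partial_t\gamma_t^{(r)}=Df\,\gamma_t^{(r)}+Q_t$. Here $Q_t$ is a sum, of length depending only on $r$, of terms
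\[
D^if\,\big(\gamma_t^{(k_1)},\dots,\gamma_t^{(k_i)}\big),\qquad 2\le i\le r,\quad k_1+\dots+k_i=r,\quad k_1,\dots,k_i\ge1 .
\]
By \eqref{LK}, each term is at most $L(2C_r)^i\delta(t)^{i-1}R(t)$ in norm. Thus $|Q_t|\le A_1\delta(t)R(t)$, where $A_1$ depends only on $r$, $L$ and the bound for $\delta(0)$. Since $\gamma_0^{(r)}=0$, variation of constants gives
\[
R(T)\le\delta(0)+A_1K\int_0^Te^{a(T-t)}\delta(t)R(t)\,dt .
\]
By Gronwall's lemma, $R(T)\le\delta(0)\exp(aT+A_1K\int_0^T\delta)$. Now apply \eqref{LK} with $k=1$ to $\gamma_T'(0)=D\phi(t_0+T;t_0,x)v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1}: Set $a_0=L$, $K_0=1$, $b_j=(2r)^{-j-1}$, and
\[
a_{j+1}=\frac{a_j}{r}+b_j,\qquad K_{j+1}=A\sup_{T\ge0}\exp\int_0^T\big(AK_j\delta(t)-b_j\big)\,dt .
\]
Each $K_j$ is finite because $\delta(t)\to0$. By Lemma~\ref{lem:boot} and induction,
\begin{equation}\label{iter}
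\Gamma(T)\le K_je^{a_jT},\qquad a_j\le(L+1)r^{-j}.
\end{equation}
Given $\eps$, take the least $j$ with $(L+1)r^{-j}\le\eps/2$ and apply Lemma~\ref{lem:flf}. This proves the existence statement.

\textbf{Step 2}: Suppose that $\delta(t)\le B(1+t)^{-p}$. The integrand above is at most $ABK_j$, and it is negative for $t\ge(ABK_j/b_j)^{1/p}$. Hence the numbers $\xi_j=\max\{K_j,1/b_j\}\ge4$ satisfy $\xi_{j+1}\le2^{\xi_j^c}$ for some $c=c(r,L,B,p)\ge1$. For $\zeta_j=2c\,\xi_j^c$ this gives $\zeta_{j+1}\le2c\,2^{\zeta_j/2}\le2^{\zeta_j}$. Therefore
\[
\xi_j\le\tow(j+C_0),\qquad C_0=\log^*\zeta_0 .
\]
The index chosen in Step~1 satisfies $j\le\log_r(1/\eps)+O(1)$ and $1/\eps\le r^j\le\xi_j$. The distortion is then at most $e^{L+1}\xi_j^2$, which proves item~1.

For item~2, the bound $\Gamma(T)\le e^{LT}$ suffices when $\log^*T\le C_0$. Otherwise take $j=\log^*T-1-C_0$, so that $K_j<T$. By \eqref{iter},
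\[
\log\Gamma(T)\le\log T+(L+1)r^{1+C_0}\,T\,r^{-\log^*T},
\]
and $\log T=O(Tr^{-\log^*T})$.
\end{proof}

\begin{remark}\label{rem:upper}
An upper bound of the same shape was found by Avila, Fayad, Le~Calvez, Xu and Zhang in a different setting. They consider area-preserving $\mathcal C^2$ diffeomorphisms $F$ of a compact surface with no hyperbolic periodic point. For suitable $H$ and $\theta<1$, they prove $\log\|DF^{q_j}\|\le\theta^jq_j$ whenever $q_0\ge H$ and $q_j\ge H^{q_{j-1}}$ \cite[Theorem~C]{aflxz}. The scheme of gaining a fixed factor in the rate for each exponential in time is theirs. Their argument uses a closing lemma and conservation of area, and it does not identify the best $\theta$. Lemma~\ref{lem:boot} works in every dimension and gives the factor $1/r$, which is familiar from Yomdin's theory of volume growth \cite{yomdin}.
\end{remark}

\section{Sharpness of the Converse Theorem}

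We now show that every exponential spent in the preceding proof, apart from a bounded number, is needed.

\begin{theorem}\label{thm:lower}
For every integer $r\ge2$ there are a smooth time-varying system on $\R^2$ and a smooth time-invariant system on $\R^3$, each with the following properties:
\begin{enumerate}
\item $f\in\mathcal C^r_b$, and the system is UGIAS with decay of every order $p\in(0,1/2)$;
\item $\log\Gamma(T)\ge\frac18\,T\,r^{-\log^*T}$ for all $T\ge2$;
\item $\Delta(\eps)\ge\tow(\lceil\log_r(1/\eps)\rceil)$ for all $0<\eps\le1/(8r)$.
\end{enumerate}
\end{theorem}

The idea is to run a saddle until it has stretched the plane by a large factor $K$, apply a tiny shear, and run the saddle backwards. This multiplies the slope of the shear by $K^2$. A shear that is bounded in $\mathcal C^r$ can in this way acquire slope almost $K^{2/r}$, while moving points near the origin by much less than $1/K$. Two such shears form a new saddle, whose rate is about $1/r$ times the old one. The new saddle acts on a far smaller scale, so it can be run for exponentially longer. We iterate this, and insert ``brakes'' that keep the convergence polynomial.

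\medskip\noindent\textbf{Parameters.}
For use in Section~\ref{sec:reg}, we allow any sequence of integers $r_j$ with $r\le r_j\le r+j$, and we put $\Pi_j=r_1\cdots r_j$. Theorem~\ref{thm:lower} uses $r_j=r$. Let $n_0$ be a large integer, and set
\[
n_j=2^{n_{j-1}},\qquad \rho_j=2^{-n_j^2},\qquad \kappa_j=\rho_{j-1}^2=n_j^{-2\log_2n_j}.
\]
We will use finitely many inequalities that hold for all large $n_j$. We take $n_0$, depending only on $r$, so large that they hold for every $j$. Fix a smooth function $\chi:\R^2\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$.

\medskip\noindent\textbf{Words.}
A \emph{word} is a finite sequence of vector fields on $\R^2$, called \emph{letters}. Powers denote repetition. To \emph{run} a word is to read it from left to right and, for each letter $Y$, to solve
\begin{equation}\label{run}
\dot z=Y(z)-|z|^2z
\end{equation}
for one unit of time. All our letters vanish at $0$ and satisfy $\langle z,Y(z)\rangle\le|z|^2/2$. Hence the closed unit disc is forward invariant, and
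\begin{equation}\label{crude}
|z(t)|\le e^{(t-s)/2}|z(s)|\qquad(s\le t).
\end{equation}
Words are always run in this disc. The \emph{matrix} of a word is the derivative at $0$ of the map from the initial state to the final state.

We define words $\W_j^\pm$ of a common length $\tau_j$. Their matrices will be $\Lambda_j^{\pm1}$, where $\Lambda_j$ is symmetric with eigenvalues $e^{\pm g_j}$ and $g_j>0$. The word $\W_0^\pm$ is the single letter $\pm\frac12\operatorname{diag}(1,-1)z$, so $\tau_0=1$ and $g_0=1/2$.

For $j\ge1$, abbreviate $n=n_j$, $\tau=\tau_{j-1}$, $g=g_{j-1}$, and set
\[
N=n^3,\quad K=e^{Ng},\quad M=\frac{n}{\kappa_j},\quad H_j=\lceil Ng\rceil+2n,\quad P_j=e^{H_j},\quad \eta_j=\Big(\frac{\rho_j^4}{K^2}\Big)^{1/r_j}.
\]
Choose orthonormal coordinates $z=(x,y)$ in which $\Lambda_{j-1}=\operatorname{diag}(e^g,e^{-g})$. The \emph{shears of level $j$} are the letters $\pm S$ and $\pm\hat S$, where
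\[
S(z)=\eta_j^{r_j-1}\chi(z/\eta_j)\,(0,x),\qquad \hat S(z)=\eta_j^{r_j-1}\chi(z/\eta_j)\,(y,0).
\]
The \emph{brake of level $j$} is the word $\Br_j$ made of $H_j/\kappa_j$ letters $\kappa_jz$ followed by $H_j$ letters $-z$. Note that $1/\kappa_j$ is an integer. Finally, let
\begin{align*}
\U^\pm&=(\W_{j-1}^+)^N\,(\pm S)\,(\W_{j-1}^-)^N, & \W_j^+&=(\U^+\hat\U^+)^M\,\Br_j,\\
\hat\U^\pm&=(\W_{j-1}^-)^N\,(\pm\hat S)\,(\W_{j-1}^+)^N, & \W_j^-&=(\hat\U^-\U^-)^M\,\Br_j .
\end{align*}
Put $m=K^2\eta_j^{r_j-1}$. The matrix of $\U^\pm$ is $\left(\begin{smallmatrix}1&0\\ \pm m&1\end{smallmatrix}\right)$, the matrix of $\hat\U^\pm$ is its transpose, and the matrix of $\Br_j$ is the identity. So $\W_j^\pm$ has matrix $\Lambda_j^{\pm1}$ and length $\tau_j$, where
\begin{equation}\label{rec}
\Lambda_j=\begin{pmatrix}1+m^2&m\\ m&1\end{pmatrix}^{M},\qquad \tau_j=M(4N\tau+2)+\frac{H_j}{\kappa_j}+H_j .
\end{equation}
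The matrix $\Lambda_j$ is symmetric and positive definite with determinant one, as required, and $g_j\ge M\log(1+m^2)$.

The next lemma gives the growth of the lift. The four lemmas after it establish convergence.

\begin{lemma}\label{lem:growth}
For $j\ge0$ we have $\frac12\le g_j\le\frac12\tau_j$ and $\tau_j\le n_{j+1}$. For $j\ge1$,
\[
n_j^4\le\kappa_j\tau_j\le5n_j^5,\qquad g_j\ge\frac{\tau_j}{4\Pi_j}.
\]
\end{lemma}

\begin{proof}
The bound $g_j\le\tau_j/2$ follows from \eqref{crude}. For the rest we use induction, the case $j=0$ being clear. Since $H_j\le N\tau/2+2n+1\le N\tau$, formula \eqref{rec} gives
\[
4MN\tau\le\tau_j\le4MN\tau(1+1/n).
\]
As $MN=n^4/\kappa_j$ and $1\le\tau\le n$, this proves the bounds on $\kappa_j\tau_j$. It follows that $\tau_j\le5n^{5+2\log_2n}\le2^n=n_{j+1}$.

Next, $m=\rho_j^4/\eta_j\ge\rho_j^4K^{2/r_j}$. Since $g\ge1/2$,
\[
\log m\ge\frac{2Ng}{r_j}-4n^2\ge\frac{2Ng}{r_j}\Big(1-\frac{4r_j}{n}\Big).
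\]
Together with $g_j\ge2M\log m$, this gives $g_j\ge g\ge1/2$ and
\[
\frac{g_j}{\tau_j}\ge\frac1{r_j}\Big(1-\frac{5r_j}{n_j}\Big)\frac{g_{j-1}}{\tau_{j-1}} .
\]
The last claim follows, because $g_0/\tau_0=1/2$ and $\sum_j5r_j/n_j\le1/2$.
\end{proof}

\begin{lemma}\label{lem:lin}
If $j\ge0$ and $|z|\le e^{-n_{j+1}}$, then $\W_j^\pm$ takes $z$ to $c\,\Lambda_j^{\pm1}z$ for some scalar $c\in(0,1]$ depending on $z$.
\end{lemma}

\begin{proof}
By \eqref{crude} and Lemma~\ref{lem:growth}, the solution has norm at most $e^{-n_{j+1}/2}$ throughout the word. For $1\le i\le j$,
\[
\log(1/\eta_i)\le n_i^3g_{i-1}+2n_i^2\le n_i^4\le n_{j+1}/2 .
\]
So the solution stays in a disc on which all letters of the word are linear. By \eqref{run}, it equals $\exp(-\int|z|^2dt)$ times the solution of the equation linearized at $0$.
\end{proof}

\begin{lemma}\label{lem:brake}
A complete run of $\Br_j$ ends with a norm no larger than its initial norm. If $s<t$ are two times within a run of $\Br_j$, then
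\[
|z(t)|\le\rho_{j-1}+\min\{|z(s)|,(t-s)^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
The first part of the brake multiplies the norm by at most $P_j$, and the second part by at most $1/P_j$. In both parts, $\omega=|z|^2-\kappa_j$ satisfies $\dot\omega\le-2|z|^2\omega\le-2\omega^2$ wherever $\omega>0$. Hence $\omega(t)\le\min\{|z(s)|^2,(t-s)^{-1}\}$.
\end{proof}

\begin{lemma}\label{lem:word}
Let $j\ge1$. Denote by $u$ and $u_+$ the values of $P_j|z|$ at the start and at the end of a run of $\W_j^\pm$, and let $\bar u=\max\{u,\rho_j\}$. Then $u_+\le1$. If $u\le1$, then $|z|\le2\bar u$ throughout the run, and
\[
u_+^{-2}\ge\bar u^{-2}+\frac1{4\kappa_j},
\]
with the convention $0^{-2}=\infty$.
\end{lemma}

\begin{proof}
The last $H_j$ letters are $-z$, which gives $u_+\le1$. The zero solution is trivial, so assume $0<u\le1$.

\textbf{Step 1}: Run one of the words $\U^\pm,\hat\U^\pm$ from a point $z=(x,y)$ such that
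\[
\sigma:=K|z|+2\rho_j^4\le e^{-n}.
\]
We claim that the norm stays below $e^n\sigma$, and that the endpoint $z'$ satisfies $K|z'|\le\sigma$.

Consider $\U^\pm$; for $\hat\U^\pm$, exchange the two coordinates. By Lemma~\ref{lem:lin} and induction on $i\le N$, the state after $i$ copies of $\W_{j-1}^+$ is $c\Lambda_{j-1}^iz$ with $0<c\le1$, and has norm at most $\sigma$. During the shear, the first coordinate does not increase in absolute value. The second increases in absolute value by at most $\sup|S|\le2\eta_j^{r_j}=2\rho_j^4/K^2$. By Lemma~\ref{lem:lin} and induction again, after $i\le N$ copies of $\W_{j-1}^-$ the two coordinates are bounded in absolute value by
\[
e^{-ig}K|x|\qquad\text{and}\qquad e^{ig}\big(|y|/K+2\rho_j^4/K^2\big).
\]
These bounds keep the norm at most $\sigma$, so the lemma does apply at each stage. For $i=N$ they give $|z'|\le|z|+2\rho_j^4/K$. Between the instants just considered, the norm grows by a factor of at most $e^{\tau/2}\le e^n$. This proves the claim.

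\textbf{Step 2}: We have $Ke^{2n}\le P_j\le Ke^{2n+1}$ and
\[
4Me^{2n+1}\rho_j=4n^{1+2\log_2n}e^{2n+1}2^{-n^2}\le1 .
\]
So the initial state $z_0$ of $\W_j^\pm$ satisfies
\[
K|z_0|+4M\rho_j^4\le e^{-2n}(u+\rho_j^3)\le e^{-n}.
\]
Step~1 therefore applies in turn to each of the $2M$ words before the brake. The norm is at most $u+\rho_j^3$ during these words, and the brake starts at a point $z_1$ with
\[
P_j|z_1|\le u+4M\rho_j^4P_j/K\le u+\rho_j^3 .
\]
During the brake the norm is at most $P_j|z_1|$. Thus $|z|\le2\bar u$ throughout.

\textbf{Step 3}: In the first part of the brake, $\frac{d}{dt}|z|^{-2}=-2\kappa_j|z|^{-2}+2$. At the end of that part we therefore have
\[
|z|^{-2}=(P_j|z_1|)^{-2}+(1-P_j^{-2})/\kappa_j .
\]
The second part divides the norm by at least $P_j$. By convexity of $s\mapsto s^{-2}$,
\[
u_+^{-2}\ge(\bar u+\rho_j^3)^{-2}+\frac1{2\kappa_j}\ge\bar u^{-2}-\frac{2\rho_j^3}{\bar u^3}+\frac1{2\kappa_j}\ge\bar u^{-2}+\frac1{4\kappa_j}.\qedhere
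\]
\end{proof}

\begin{lemma}\label{lem:decay}
For each $p\in(0,1/2)$ there is a constant $C_p$ with the following property. Let $J\ge0$ and $0\le s\le t\le\tau_J$, and run the part of $\W_J^+$ between times $s$ and $t$ from any point of the unit disc. Then $|z(t)|\le C_p(1+t-s)^{-p}$.
\end{lemma}

\begin{proof}
Let $T=t-s$. We may assume $T\ge30\tau_1$. Choose $j\ge1$ with $30\tau_j\le T<30\tau_{j+1}$, and note that $j<J$. The word $\W_J^+$ is a concatenation of pieces of three kinds:
\begin{itemize}
\item words $\W_j^\pm$;
\item shears of level greater than $j$, no two of which are adjacent;
\item brakes of level greater than $j$, which we call \emph{long brakes}.
\end{itemize}
Call the endpoints of the pieces \emph{junctions}, and put $\bar u=\max\{P_j|z|,\rho_j\}$ at each junction. For $i>j$, Lemma~\ref{lem:growth} gives
\begin{equation}\label{sep}
\log(P_j/\rho_j)\le2\tau_j\le2n_i\le H_i,\qquad 2\eta_i\le2e^{-n_i^3/r_i}\le e^{-2n_i}\le\rho_j/P_j .
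\end{equation}
A shear of level $i$ vanishes for $|z|\ge2\eta_i$. By \eqref{sep}, it cannot increase $\max\{P_j|z|,\rho_j\}$ at any moment. Combining this with Lemmas~\ref{lem:brake} and~\ref{lem:word}, we obtain:
\begin{itemize}
\item[$(*)$] If $\bar u\le1$ at some junction, then $\bar u$ is nonincreasing along the later junctions, and $|z|\le2\bar u$ at all later times.
\end{itemize}
Let $I$ be the middle third of $[s,t]$. There are three cases.

\emph{No long brake meets $I$.} Then $I$ contains at least $T/(3(\tau_j+1))-2$ complete words $\W_j^\pm$. After the first of them, $\bar u\le1$. At least $T/(6\tau_j)-3\ge T/(15\tau_j)$ of them remain. By Lemma~\ref{lem:word}, each raises $\bar u^{-2}$ by at least $1/(4\kappa_j)$, unless it ends with $\bar u=\rho_j$. By $(*)$,
\[
|z(t)|\le2\max\big\{\rho_j,\ (60\kappa_j\tau_j/T)^{1/2}\big\}.
\]

\emph{A long brake $\Br_i$ meets $I$ and ends at a time $b\le t$.} Since $b-s\ge T/3\ge2\tau_j$ and $H_i\ge2\tau_j$, the solution has just passed through $2\tau_j$ letters $-z$. By \eqref{sep}, $|z(b)|\le e^{-2\tau_j}\le\rho_j/P_j$. Hence $|z(t)|\le2\rho_j$ by $(*)$.

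\emph{A long brake meets $I$ and ends after $t$.} This brake covers the last third of $[s,t]$. Lemma~\ref{lem:brake} gives $|z(t)|\le\rho_j+(T/3)^{-1/2}$.

Since $\kappa_j\tau_j\ge1$, in all three cases
\[
|z(t)|\le2\rho_j+16(\kappa_j\tau_j/T)^{1/2}.
\]
For every $i\ge1$ we have $\kappa_i\tau_i\le5n_i^5$ and $\tau_i\ge n_i^{2\log_2n_i}$. Hence $\kappa_i\le C\tau_i^{-2p}$, with $C$ depending only on $p$. Consequently
\[
\kappa_j\tau_j/T\le CT^{-2p},\qquad \rho_j^2=\kappa_{j+1}\le C(T/30)^{-2p},
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1}: The planar system. The word $\W_j^+$ begins with at least three copies of $\W_{j-1}^+$. Place $\W_0^+$ at position $0$. Then place each $\W_j^+$ so that the second of these copies is the word $\W_{j-1}^+$ already placed. This defines letters $Y_k$ for all $k\in\mathbb Z$. Every finite stretch of the sequence lies in some $\W_J^+$. Every $\W_j^+$ occurs both among the negative positions and among the positive ones.

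Let $\theta:\R\to[0,2]$ be smooth and $1$-periodic, with mean one, and zero near the integers. Define
\[
F(z,t)=\theta(t)\chi(z)\big(Y_{\lfloor t\rfloor}(z)-|z|^2z\big)-(1-\chi(z))z .
\]
The planar system is $\dot z=F(z,t)$. The field $F+z$ is smooth and vanishes for $|z|\ge2$. The $k$-th derivatives of a shear of level $j$ are $O(\eta_j^{r_j-k})$. Hence the partial derivatives of $F+z$ in $(z,t)$ of order at most $r$ are bounded, independently of $n_0$. If $r_j\to\infty$, the derivatives of every order are bounded.

In the unit disc, the solutions are runs of $(Y_k)$ composed with the time change $t\mapsto\int_0^t\theta$. This time change fixes the integers and moves no time by more than $1$. For $|z|\ge1$ we have $\langle z,F\rangle\le-\frac12\theta(t)|z|^2$. So a solution with $|z(s)|\le3$ keeps this bound and enters the unit disc within three units of time. By Lemma~\ref{lem:decay}, with a new constant,
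\begin{equation}\label{decay}
|z(t)|\le C_p(1+t-s)^{-p}\qquad\text{whenever }s\le t\text{ and }|z(s)|\le3 .
\end{equation}
This holds for all real $s$ and $t$.

\textbf{Step 2}: The time-invariant system. Let $\psi:\R\to[0,1]$ be smooth, with $\psi(t)=0$ for $t\le0$ and $\psi(t)=1$ for $t\ge1$. Put $F^*=(1-\psi)F-\psi z$. Solutions of $\dot z=F^*(z,t)$ grow in norm by a factor of at most $e$ on $[0,1]$, and decay exponentially afterwards. So they also satisfy \eqref{decay}, with a larger constant. The system on $\R^3$ is
\[
\dot z=F^*(z,-\log|w|),\qquad \dot w=-w,
\]
where the first equation reads $\dot z=-z$ for $|w|\le1/e$. All derivatives of $\log|w|$ are bounded on $|w|\ge1/e$. Hence this vector field is smooth and belongs to $\mathcal C^r_b$, and it belongs to $\mathcal C^\infty_b$ if $r_j\to\infty$. If $w\ne0$, then $-\log|w|$ increases at unit speed. Therefore the $z$-component of every solution satisfies \eqref{decay}.

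\textbf{Step 3}: Incremental stability. Both vector fields equal minus the identity on $\{|z|\ge2\}$. Take two solutions at initial distance at most $1$, and let $T_1\ge0$ be the time that elapses before one of them has $|z|\le2$. For $T\le T_1$ their distance is at most $e^{-T}$. In particular, both have $|z|\le3$ after time $T_1$. For $T\ge T_1$, the Lipschitz bound and \eqref{decay} show that their distance is at most
\[
\min\big\{e^{-T_1+L(T-T_1)},\ e^{-T}+2C_p(1+T-T_1)^{-p}\big\}.
\]
If $T-T_1\le T/(2L+2)$, the first expression is at most $e^{-T/2}$. Otherwise the second is $O((1+T)^{-p})$. Lemma~\ref{lem:gain} now gives item~1.

\textbf{Step 4}: The lower bounds. In either system, some solution with $z\equiv0$ passes through a copy of $\W_j^+$. By Lemma~\ref{lem:growth},
\[
\log\Gamma(\tau_j)\ge g_j\ge\frac{\tau_j}{4\Pi_j}\qquad(j\ge1).
\]
For large $n_0$ we have $n_j\ge8L\Pi_j$ and $n_j\ge\tow(j+4)$ for all $j\ge1$. Recall also that $\tau_j\ge n_j^4$.

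Let $0<T\le n_j$ and $k=\lfloor\tau_j/T\rfloor$. Then $\Gamma(\tau_j)\le\Gamma(T)^ke^{LT}$ and $LT\le\tau_j/(8\Pi_j)$. It follows that $\log\Gamma(T)\ge T/(8\Pi_j)$. With $\Pi_j=r^j$ and $j=\log^*T$, this is item~2.

Finally, \eqref{GD} gives
\begin{equation}\label{tower}
\Delta(\eps)\ge\Gamma(\tau_j)e^{-\eps\tau_j}\ge e^{\tau_j/(8\Pi_j)}\ge\tow(j+4)\qquad\text{if }j\ge1\text{ and }\eps\le\frac1{8\Pi_j}.
\end{equation}
For $\Pi_j=r^j$, take the largest such $j$. Then $1/\eps<8r^{j+1}\le r^{j+4}$, and item~3 follows.
\end{proof}

\begin{remark}\label{rem:lower}
Stable systems with unstable linearizations have a long history; see \cite{lk} for the time-varying case. Gallay, Texier and Zumbrun \cite[Proposition~2.1]{gtz} give maps of $\ell^2$ with a stable fixed point whose linearization grows at a nearly exponential rate, but they prescribe no rate of convergence. Here the dimension is two or three, the convergence is uniform and polynomial, and the growth matches an upper bound. The device of magnifying a $\mathcal C^r$-small perturbation by a passage near a saddle, at the price of a factor $1/r$ in the exponent, is known from the study of homoclinic tangencies; see \cite{dn}. What we add is a way to iterate it within a uniformly convergent system, using reversible words and brakes.
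\end{remark}

\begin{remark}
Consider the observer $\dot{\hat x}=f(\hat x,t)+\eps(x-\hat x)$. Its error equation, linearized at zero error, is $\dot v=(Df-\eps I)v$. By Theorem~\ref{thm:upper}, this equation is uniformly exponentially stable for every $\eps>0$ whenever the plant is UGIAS and of class $\mathcal C^2_b$. Its worst transient amplification is $\sup_T\Gamma(T)e^{-\eps T}$. By \eqref{tower}, for the plants of Theorem~\ref{thm:lower} and small $\eps$, this amplification is at least a tower of height $\log_r(1/\eps)$.
\end{remark}

\section{The Role of Regularity and Dimension}\label{sec:reg}

We turn to Q3. Bounding all derivatives lowers the tower but does not remove it.

\begin{corollary}
If $f\in\mathcal C^\infty_b$ and \eqref{sys} is UGIAS with decay of some positive order, then $\log^*\Delta(\eps)=o(\log(1/\eps))$ as $\eps\to0$. Conversely, let $h(\eps)=o(\log(1/\eps))$ be a positive function. There are UGIAS systems of class $\mathcal C^\infty_b$, one time-varying on $\R^2$ and one time-invariant on $\R^3$, that have decay of every order $p\in(0,1/2)$ and satisfy $\log^*\Delta(\eps)\ge h(\eps)$ for all small $\eps$.
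\end{corollary}

\begin{proof}
For the first statement, apply Theorem~\ref{thm:upper} with arbitrarily large $r$. For the second, let $\omega_j=\sup_{\eps\le2^{-j}}h(\eps)/\log(1/\eps)$, so that $\omega_j\to0$. Carry out the construction with $r=2$ and a nondecreasing sequence $r_j\to\infty$ such that $\omega_j\log r_{j+1}\le1$ for large $j$. Steps~1--3 above give the regularity and the decay. Given a small $\eps$, take the largest $j$ with $8\Pi_j\le1/\eps$. Then $\eps\le2^{-j}$ and $\log(1/\eps)\le(j+4)\log r_{j+1}$. Hence $h(\eps)\le j+4$, and \eqref{tower} applies.
\end{proof}

Each of the following stronger assumptions does remove the tower.

\begin{theorem}\label{thm:collapse}
Let $f\in\mathcal C^2_b$, and let \eqref{sys} be UGIAS with decay of order $p\in(0,1)$. As $\eps\to0$:
\begin{enumerate}
\item if $d=1$, then $\log\Delta(\eps)=O(\eps^{1-1/p})$;
\item if some gain satisfies $\beta(s,0)\le Cs^\nu$ for $0\le s\le1$, where $0<\nu<1$, then $\log\Delta(\eps)\le\eps^{-O(1)}$;
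\item if $f\in\mathcal C^\infty_b$ and $\|D^kf\|\le L^kk!$ for all $k\ge1$, then $\log\Delta(\eps)\le e^{O(1/\eps)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flf}, it suffices to bound $\sup_T(\log\Gamma(T)-\eps T/2)$. We use the curves $\gamma_t$ from the proof of Lemma~\ref{lem:boot}.

1. By the mean value theorem, $|\gamma_T'(s)|\le\delta(T)$ for some $s\in[0,1]$. Since
\[
\log|\gamma_T'(s)|=\int_0^TDf(\gamma_t(s),t_0+t)\,dt,
\]
the values of $\log|\gamma_T'|$ at $0$ and at $s$ differ by at most $L\int_0^T\delta$. Thus $\log\Gamma(T)=O((1+T)^{1-p})$, which gives the claim.

2. Suppose that $\Gamma(T)\le Ke^{aT}$ for all $T$, with $a>0$. Variation of constants gives $\|\gamma_T''\|_\infty\le LK^3e^{2aT}/a$. By Taylor's formula,
\[
|\gamma_T'(0)|\le Ch^{\nu-1}+hLK^3e^{2aT}/a\qquad(0<h\le1).
\]
Take $h=e^{-2aT/(2-\nu)}$. We find that $(K,a)$ may be replaced by $(C+LK^3/a,\lambda a)$, where $\lambda=(2-2\nu)/(2-\nu)<1$. Starting from $(1,L)$, after $j$ replacements we have $a=\lambda^jL$ and $\log K=O(3^j)$. We reach $a\le\eps/2$ with $j=O(\log(1/\eps))$.

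3. For some $b\in(0,1]$, the fields $f(\cdot,t)$ extend holomorphically to $\{|\operatorname{Im}x|<2b\}$, with Jacobians bounded by a constant $L'$. Choose $t_1\ge2$ such that $\delta(t)\le bt^{-p/2}$ for $t\ge t_1$. Say that $\varrho\le1$ is \emph{admissible until time $t$} if, for all $t'\le t$, the function $\gamma_{t'}-\gamma_{t'}(0)$ is holomorphic and bounded by $b$ on the complex disc $|s|<\varrho$. By Gronwall's lemma, $be^{-L't_1}$ is admissible until time $t_1$.

Let $\varrho$ be admissible until time $t\ge t_1$. On the real diameter of the disc, $|\gamma_t-\gamma_t(0)|\le bt^{-p/2}$. Apply the two-constants theorem in the upper and lower half-discs. It gives $|\gamma_t-\gamma_t(0)|\le bt^{-cp}$ for $|s|<\varrho/2$, with an absolute constant $c>0$. By Gronwall's lemma, $\varrho/2$ is then admissible until time $t+(cp/L')\log t$. A large time $T$ is therefore reached after $O(T/\log T)$ halvings. Cauchy's estimate gives $\log\Gamma(T)=O(T/\log T)$, and the claim follows.
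\end{proof}

\begin{remark}
By item~1, the dimension of the time-varying example in Theorem~\ref{thm:lower} is the least possible. By item~2, neither example has a gain that is H\"older at zero distance, and the same is true of the examples in the corollary with $h(\eps)=\sqrt{\log(1/\eps)}$. So the question in \cite{wd} about smooth gains has a negative answer even for time-invariant systems of class $\mathcal C^\infty_b$, and even if ``smooth'' is weakened to ``H\"older''.
\end{remark}

\section{Conclusion}

We have measured what incremental asymptotic stability says about the complete lift once the differentiability hypothesis of \cite{wd} is dropped. For systems on $\R^d$ with $r\ge2$ bounded derivatives, an $\eps$-FLF exists for every $\eps>0$. Under polynomial decay of order $p<1/2$, the worst-case distortion is a tower of height $\log_r(1/\eps)+O(1)$, and the worst-case growth of the lift is $\exp(\Theta(t\,r^{-\log^*t}))$. Both already occur for time-varying planar systems. We have not determined whether the upper bounds remain sharp for $p\ge1/2$, or whether the double exponential for analytic systems is attained.

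\begin{thebibliography}{99}
\bibitem{ajp} V.~Andrieu, B.~Jayawardhana, and L.~Praly, ``Transverse exponential stability and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{angeli} D.~Angeli, ``A Lyapunov approach to incremental stability properties,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.
\bibitem{aflxz} A.~Avila, B.~Fayad, P.~Le~Calvez, D.~Xu, and Z.~Zhang, ``On mixing diffeomorphisms of the disc,'' \emph{Invent. Math.}, vol.~220, 2020. Theorem numbering follows arXiv:1509.06906.
\bibitem{dl} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{dn} T.~Downarowicz and S.~Newhouse, ``Symbolic extensions and smooth dynamical systems,'' \emph{Invent. Math.}, vol.~160, 2005.
\bibitem{fs} F.~Forni and R.~Sepulchre, ``A differential Lyapunov framework for contraction analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
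\bibitem{gtz} T.~Gallay, B.~Texier, and K.~Zumbrun, ``On nonlinear stabilization of linearly unstable maps,'' \emph{J. Nonlinear Sci.}, vol.~27, 2017; arXiv:1606.07573.
\bibitem{lk} G.~A. Leonov and N.~V. Kuznetsov, ``Time-varying linearization and the Perron effects,'' \emph{Int. J. Bifurcation and Chaos}, vol.~17, 2007.
\bibitem{ls} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, 1998.
\bibitem{wd} D.~Wu and G.~Duan, ``Further geometric and Lyapunov characterizations of incrementally stable systems on Finsler manifolds,'' arXiv:2002.11444, corrected version of the article in \emph{IEEE Trans. Autom. Control}.
\bibitem{yomdin} Y.~Yomdin, ``Volume growth and entropy,'' \emph{Israel J. Math.}, vol.~57, 1987.
\end{thebibliography}

\end{document}
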